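# A Poincaré–Bendixson Theorem for Two-Complexes and for Pairs of Robots on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback law for two vehicles on a graph generates a semiflow on a branched surface, where orbits may merge and pass over one another. We prove a Poincaré–Bendixson theorem for such spaces. Consider a continuous semiflow with precompact forward orbits on a connected, locally finite simplicial complex of dimension at most two. A nonempty compact asymptotically stable set attracts every orbit unless a rest point or periodic orbit lies outside it. If there is no rest point or periodic orbit at all, then the complex is homotopy equivalent to a torus, by a map that carries the semiflow to an irrational linear flow up to a change of speed. No smoothness, invertibility or global cross-section is assumed. For two vehicles on a graph, it follows that an attractor free of deadlocks and periodic patterns must have the vehicles lapping disjoint circuits at incommensurate rates.

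## 1 Introduction

A reactive scheduler prescribes a motion from every state, so its designer must account for all the long-term behavior it creates. Two kinds of failure are familiar. In a "deadlock" the machines come to rest in the wrong place. In a "livelock" they repeat the wrong cycle forever. A deterministic system with finitely many states can fail to converge in no other way. A continuous system can also wander without ever repeating itself, and a search for stationary or periodic motions will not detect this.

In the plane, the Poincaré–Bendixson theorem shows that such wandering is never the only obstacle to convergence. This paper proves the same for two-dimensional state spaces that branch.

### 1.1 Setting: Two AGV's and a Branched State Space

Ghrist and Koditschek [10] proposed to coordinate automated guided vehicles (AGV's) on a graph $\Gamma$ by vector fields on their configuration space. For two vehicles this space is the two-dimensional complex $\mathcal C=\Gamma\times\Gamma-\Delta$, where $\Delta$ is the diagonal. Orbits merge along the branch lines, so the fields generate semiflows.

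When $\Gamma$ is the Y-graph, $\mathcal C$ is a punctured disc with six fins. For limit cycles that avoid the fins, [10] restricts the possible docking sequences by means of the Jordan curve theorem. The fins allow orbits to jump over one another, and those dynamics are left aside. The absence of competing attractors is built into the definition of a pattern field.

The difficulty is real, since semiflows on branched surfaces can be chaotic [3], and the known extensions of planar theory do not cover them. Kneser [13] showed that the torus is the only closed surface with a flow having neither rest points nor periodic orbits. Ciesielski [6] extended Poincaré–Bendixson theory to semiflows on surfaces, and Bochi and Morris [5, Theorem 3.1] treat semiflows on compact subsets of the sphere or projective plane. The hybrid version of Clark, Bloch and Colombo [7] requires an injective reset. On a compact complex, the Lefschetz theorem gives a rest point when the Euler characteristic is nonzero. Conley index methods give periodic orbits when a Poincaré section exists and a homological condition holds [16, 18].

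The closest results concern maps. Auslander and Katznelson [2] showed that a circle map without periodic points is essentially an irrational rotation. Blokh [4] and Mai and Shao [15] obtained corresponding descriptions for maps of graphs. These results apply to semiflows with a graph as a global cross-section. Removing that assumption is not a formality. Every self-map of a disc has a fixed point, yet Kuperberg's counterexample to the Seifert conjecture [14] yields an inward-pointing field on the solid torus with no closed orbit.

### 1.2 Contributions of the Paper

In §2 we state the main result, Theorem 1. It concerns any semiflow with precompact orbits on a connected 2-complex. The complement of the basin of an attractor is either empty or contains a rest point or periodic orbit, with one exception modeled on the irrational flow on a torus.

The proof occupies §3 and §4. In place of the Jordan curve theorem, we follow all the returns of an orbit to a transverse arc as the initial point moves along a path. In the absence of periodic orbits, §3 shows that these returns can neither cross nor be postponed indefinitely. In §4 we deduce that they move by rigid translation in a suitable coordinate, and we recover the torus from that coordinate.

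In §5 we apply the theorem to attractors, to chain recurrence, and to pairs of AGV's. We also explain why it has no analogue for individual limit sets or in dimension three. Appendix A constructs the transverse arcs.

## 2 Notation and Background

### 2.1 Semiflows on Complexes

A *2-complex* is a nonempty space homeomorphic to a locally finite simplicial complex of dimension at most two. A nonempty open subset of a 2-complex is again a 2-complex.

A *semiflow* on $X$ is a continuous map $(t,x)\mapsto\varphi_t(x)$ from $[0,\infty)\times X$ to $X$, with $\varphi_0=\mathrm{id}$ and $\varphi_{s+t}=\varphi_s\varphi_t$. It is *bounded* if every forward orbit has compact closure. On $\mathcal C$, this says that along each motion the distance between the vehicles has a positive lower bound. A *closed orbit* is a rest point or a periodic orbit.

We write $\omega(x)$ for the limit set of $x$. A *minimal set* is minimal among nonempty compact forward-invariant sets. For a bounded semiflow, every $\omega(x)$ contains one. If $M$ is minimal, then $\varphi_t(M)=M$, and every orbit in $M$ visits each open set meeting $M$ with bounded gaps in time.

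An *attractor*, or asymptotically stable set, is a compact forward-invariant set $\Lambda$ with an open neighborhood $U$ such that every neighborhood of $\Lambda$ contains $\varphi_t(U)$ for all large $t$. Its *basin* $B$ is the open set of points whose orbits enter $U$. Both $B$ and $X-B$ are forward-invariant, and every closed orbit in $B$ lies in $\Lambda$. We allow the empty attractor, whose basin is empty. Finite unions and intersections of attractors are attractors, and their basins are the corresponding unions and intersections.

### 2.2 The Main Alternative

Call a semiflow on $X$ *toral* if there are a homotopy equivalence $F:X\to\mathbb R^2/\mathbb Z^2$, a vector $\xi$ of irrational slope, and a continuous function $w:X\to(0,\infty)$ such that
$$F(\varphi_t x)=F(x)+\Big(\int_0^t w(\varphi_s x)\,ds\Big)\,\xi\qquad\text{for all }x\in X,\ t\ge0. \tag{1}$$
A toral semiflow has no closed orbit.

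**Theorem 1.** *Let $\varphi$ be a bounded semiflow on a connected 2-complex $X$. Let $\Lambda$ be an attractor, possibly empty, with basin $B$. Exactly one of the following holds:*

1. *$B=X$;*
2. *$X-B$ contains a closed orbit;*
3. *$\Lambda$ is empty, $\varphi$ is toral, and $\varphi$ has a unique minimal set.*

The three cases are clearly exclusive. Throughout §3, §4 and Appendix A we assume that the first two fail:

> **(H)** The closed set $R:=X-B$ is nonempty and contains no closed orbit.

Under (H), every closed orbit lies in $\Lambda$, and every orbit in $R$ is an injective curve. We must establish the third case.

## 3 Gates

### 3.1 Hits and Their Continuation

For a compact arc $A$, let $A^\circ$ denote $A$ without its endpoints. We order $A$ by identifying it with an interval. A *gate* is a compact arc $A\subset X-\Lambda$ with two properties:

* **(G1)** There is $\eta>0$ such that $\varphi_t(A)\cap A=\emptyset$ for $0<t\le\eta$.
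* **(G2)** If $t>0$ and $\varphi_t(x)\in A^\circ$, then there is a continuous positive function $\theta$ on a neighborhood of $x$ in $X$, with $\theta(x)=t$ and $\varphi_{\theta(x')}(x')\in A^\circ$ for all $x'$ in that neighborhood.

Every compact subarc of a gate is a gate. The following existence lemma is proved in Appendix A.

**Lemma 1.** *Let $M\subset R$ be minimal. Every open set meeting $M$ contains a gate $A$ with $M\cap A^\circ\ne\emptyset$.*

Given a gate $A$, a *hit* of $x$ is a time $t>0$ with $\varphi_t(x)\in A^\circ$. The point $\varphi_t(x)$ is its *position*. Distinct hits of $x$ differ by more than $\eta$. They also have distinct positions, because no closed orbit meets $A$.

**Lemma 2.** *Let $A$ be a gate, $M\subset R$ a minimal set, and $y\in M\cap A^\circ$. If $M\subset\omega(x)$, then $x$ has arbitrarily late hits positioned in any given neighborhood of $y$. If $x\in M$, these occur with bounded gaps. In particular, $M\cap A^\circ$ is infinite.*

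**Proof:** Write $y=\varphi_1(y')$ with $y'\in M$. By (G2), each passage close to $y'$ is followed, about one time unit later, by a hit close to $y$. For $x\in M$ the resulting positions are distinct points of $M$. $\diamond$

By (G1), the function $\theta$ in (G2) is unique near $x$. Given a path $p:[0,1]\to X$, each hit of $p(0)$ therefore has a unique maximal *continuation*. This is a continuous function $t(s)$, defined on $[0,1]$ or on some $[0,s_1)$, such that $t(s)$ is a hit of $p(s)$.

**Lemma 3.** *Two distinct hits continued along the same path keep their order in time and their order in position.*

**Proof:** The absolute difference of their times is continuous and cannot lie in $(0,\eta]$. The hits therefore remain distinct, and so do their positions. $\diamond$

### 3.2 Returns Cannot Be Postponed Indefinitely

Near a saddle point or a periodic orbit, the time of a continued hit may tend to infinity. The next lemma shows that aperiodic recurrence cannot cause this.

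**Lemma 4.** *If a continuation $t(s)$ along a path $p$ is defined on $[0,s_1)$, then it has a finite limit as $s\to s_1$.*

**Proof:** We may take $s_1=1$. Put $z=p(1)$. Any number $r$ strictly between $\liminf t(s)$ and $\limsup t(s)$ is attained at parameters tending to $1$, so $\varphi_r(z)\in A$. By (G1) there cannot be an interval of such numbers. Hence $t(s)$ has a limit in $[0,\infty]$. This observation applies to every gate.

Suppose the limit is infinite. Then $z\notin B$, since otherwise a neighborhood of $z$ would converge uniformly to $\Lambda$, which is disjoint from $A$. So $\omega(z)$ contains a minimal set $M'\subset R$. By (G1), $M'$ is not contained in $A\cup\{z\}$. Lemma 1 provides a second gate $A'$, disjoint from $A\cup\{z\}$, whose interior meets $M'$.

Apply Lemma 2 to three points of $M'$ in the interior of $A'$. We obtain two hits $t_-,t_+$ of $z$ on $A'$ with infinitely many other hits positioned between them. Choose $s_0<1$ so that $p([s_0,1])$ misses $A'$ and both $t_\pm$ continue backward along $p$ from $1$ to $s_0$.

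Let $t'(s)$ be the backward continuation of any one of the intermediate hits. For $s<1$ close to $1$ we have $t'(s)<t(s)$. Equality can never occur, because $A\cap A'=\emptyset$. So $t'<t$ wherever both are defined.

We claim that $t'$ reaches $s_0$. Otherwise its domain is $(s',1]$ for some $s'\ge s_0$. Since $t'<t$, it has a finite limit at $s'$. The limit is positive, because $p(s')\notin A'$. By Lemma 3 the limiting position lies between those of the continuations of $t_\pm$, and hence in the interior of $A'$. So $t'$ extends to $s'$, a contradiction.

Thus $p(s_0)$ has infinitely many distinct hits on $A'$, all earlier than $t(s_0)$. This contradicts (G1) for $A'$. $\diamond$

Consequently a continuation can end in only two ways. Either its position tends to an endpoint of the gate, or its time tends to zero.

## 4 Dynamics Without Closed Orbits

### 4.1 A Transverse Coordinate

As in the theory of circle maps [2], we use an invariant measure to put a coordinate on the gate. The return maps are not known to be monotone, so some work is needed to show that they preserve this measure.

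**Proposition 5.** *Let $M\subset R$ be minimal. There are a gate $A$ whose interior meets $M$, numbers $\epsilon,T>0$, and a continuous nondecreasing surjection $u:A\to[-\epsilon,\epsilon]$ with $A^\circ=u^{-1}(-\epsilon,\epsilon)$, such that:*

* **(P1)** *If $y\in A^\circ$, and $\beta$ is the return map obtained by continuing a hit of $y$ over a small interval about $y$, then $u\circ\beta-u$ is a nonzero constant.*
* **(P2)** *If $y\in A^\circ$, then $M\subset\omega(y)$, and the values of $u$ at the hits of $y$ are dense in $(-\epsilon,\epsilon)$.*
* **(P3)** *Every point of $A$ has a hit no later than $T$.*

**Proof:** Start with any gate $A$ whose interior meets $M$. We shorten it at the end.

*Step 1: the coordinate.* Let $\nu$ be an ergodic invariant probability measure for $\varphi_1$ on $M$. For Borel sets $S\subset A$, put
$$\mu(S)=\int\#\{t\in(0,1]:\varphi_t(z)\in S\}\,d\nu(z).$$
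This measure is finite by (G1). By the ergodic theorem, $\nu$-almost every orbit visits $S$ with frequency $\mu(S)$ per unit time. No orbit visits a point of $A$ twice, so $\mu$ has no atoms.

Approximating by a countable family of intervals, we see that almost every orbit has the correct frequency in all subintervals of $A$ simultaneously. Call the points of such orbits *generic*. By Lemma 2, an open interval in $A^\circ$ has positive measure exactly when it meets $M$.

Let $u$ be a distribution function of $\mu$. It is continuous and nondecreasing, and $\mu(u^{-1}I)=|I|$ for intervals $I\subset u(A)$. Its fibers are points or compact intervals. The endpoints of any fiber contained in $A^\circ$ belong to $M$.

The nondegenerate fibers form a countable family of $\mu$-null sets, so almost every orbit avoids them. We can therefore choose a generic point $x\in M\cap A^\circ$ whose fiber is $\{x\}$. Normalize so that $u(x)=0$. The intervals
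$$N(r)=\{y\in A:|u(y)|<r\}$$
form a neighborhood basis at $x$ in $A$. By Lemma 2, the positions of the hits of $x$ are dense in $M\cap A^\circ$. Their $u$-values are nonzero and dense in $u(A)$.

*Step 2: a family of return maps.* Choose two hits of $x$ with positions $x_-<x<x_+$. Choose $r_0$ so that $N(r_0)$ has closure in $A^\circ$ and both hits continue over $N(r_0)$. Let $\mathcal H$ be the set of hits of $x$ positioned in $[x_-,x_+]$.

Every $h\in\mathcal H$ continues over $N(r_0)$ by Lemmas 3 and 4. Indeed, its position is trapped between those of the two extreme hits, and its time stays above $\eta$. Write $t_h(y)$ for the continued time and $\beta_h(y)$ for the continued position, and put $a_h=u(\beta_h x)$. The extreme hits give $\beta_\pm$ and $a_\pm$. The numbers $a_h$ are nonzero and dense in $[a_-,a_+]$. We record three facts.

* **(a)** The order of the times $t_h(y)$ is independent of $y\in N(r_0)$. So is the order of the points $\beta_h(y)$ together with $y$. This follows from Lemma 3 and from $\beta_h(y)\neq y$.
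* **(b)** Every hit of $y\in N(r_0)$ positioned in $[\beta_-y,\beta_+y]$ equals some $t_h(y)$. To see this, continue it back to $x$.
* **(c)** For every $r>0$ there is $r'>0$ such that $\beta_h(N(r'))\subset N(r)$ whenever $|a_h|<r'$. To see this, choose $i,j\in\mathcal H$ with $-r<a_i<0<a_j<r$, and trap $\beta_h$ between the continuous maps $\beta_i$ and $\beta_j$.

Fix $h$. Among the first $n$ hits of $y$ positioned in $[\beta_-y,\beta_+y]$, consider the proportion lying between $y$ and $\beta_h y$. By (a) and (b), this proportion is the same for $y$ as for $x$.

Take $y\in N(r_0)$ on the orbit of $x$, so that $y$ is generic, and let $n\to\infty$. We obtain
$$u(\beta_h y)=u(y)+\lambda(y)\,a_h,\qquad \lambda(y):=\frac{u(\beta_+y)-u(\beta_-y)}{a_+-a_-}. \tag{2}$$
Here $\lambda$ is continuous and $\lambda(x)=1$. It is positive at every $y\in M\cap N(r_0)$, since $y$ lies strictly between $\beta_-y$ and $\beta_+y$. By continuity, (2) holds on all of $M\cap N(r_0)$.

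*Step 3: the factor $\lambda$ is differentiable.* By (c), choose $r_2\le r_1\le r_0$ such that
$$\beta_h(N(r_1))\subset(x_-,x_+)\ \text{ if }|a_h|<r_1,\qquad \beta_h(N(r_2))\subset N(r_1)\ \text{ if }|a_h|<r_2.$$
Fix $k$ with $|a_k|<r_1$. If $|a_h|<r_2$, then $\beta_k\beta_h$ is the continuation over $N(r_2)$ of some hit $m\in\mathcal H$. Applying (2) to $\beta_k\beta_h=\beta_m$ gives
$$\lambda(y)a_h+\lambda(\beta_hy)a_k=\lambda(y)a_m\qquad(y\in M\cap N(r_2)).$$
Setting $y=x$ shows that $a_m=a_h+\lambda(\beta_hx)a_k$. Since $a_k\ne0$, it follows that
$$\lambda(\beta_hy)=\lambda(y)\,\lambda(\beta_hx). \tag{3}$$

Let $a_h$ decrease to zero. Then $\beta_hx\to x$, and by (2) the point $\beta_hy$ tends to the right endpoint of the fiber of $y$. By (3), $\lambda$ has the same value at that endpoint as at $y$. Hence $\lambda=\ell\circ u$ on $M\cap N(r_2)$, for some function $\ell$ on $(-r_2,r_2)$. This function is continuous, because $u|_M$ is a quotient map over each compact subinterval.

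By the density of the $a_h$, equation (3) becomes
$$\ell\big(z+\ell(z)a\big)=\ell(z)\,\ell(a)$$
for all small $z$ and $a$. This is a local form of the Gołąb–Schinzel equation [1]. Integrating over $0\le a\le\delta$ shows that $b=\ell(z)$ solves
$$\int_z^{z+b\delta}\ell\;-\;b^2\int_0^\delta\ell\;=\;0.$$
The left side is $C^1$ in $(z,b)$. Its $b$-derivative at $(0,1)$ is $-\delta+o(\delta)$, which is nonzero for small $\delta$. By the implicit function theorem, $\ell$ is $C^1$ near $0$.

*Step 4: the factor $\lambda$ equals one.* Put $f_h(z)=z+\ell(z)a_h$. Take $z$ near $0$ whose fiber is a single point. If $I$ is a sufficiently short interval about $z$, then $t_h$ varies by less than $\eta$ on $u^{-1}(I)$.

Distinct visits of the orbit of $x$ to $u^{-1}(I)$ are therefore followed, after a bounded delay, by distinct visits to $u^{-1}(f_hI)$. Comparing frequencies gives $|f_hI|\ge|I|$. Shrinking $I$ gives
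$$|1+\ell'(z)a_h|\ge1.$$
Since $a_h$ can be small and of either sign, $\ell'(z)=0$. Such $z$ are dense, so $\ell\equiv1$ on some interval $(-r,r)$. We may assume $r\le r_2$ and $2r<\min(|a_-|,a_+)$.

*Step 5: the points outside $M$.* Choose $r'\le r$ as in (c). We claim that
$$u\circ\beta_h=u+a_h\quad\text{on all of }N(r'),\qquad\text{whenever }|a_h|<r'. \tag{4}$$
Each fiber $J\subset N(r')$ meets $M$, where (4) is known. So it suffices to show that $u$ is constant on $\beta_h(J)$.

If it is not, the interval $\beta_h(J)\subset N(r)$ contains points $y,y'\in M$ with $u(y)<u(y')$. Choose $k\in\mathcal H$ with
$$u(y)+a_k<u(J)<u(y')+a_k.$$
By (2), the interval $\beta_k\beta_h(J)$ contains $J$. Then $\beta_k\beta_h$ has a fixed point in $J$, which gives a closed orbit through $A$. This is impossible, so (4) holds.

Finally put $\epsilon=r'/3$ and replace $A$ by the closure of $N(\epsilon)$.

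For (P1), choose $a_i\in(-3\epsilon,-2\epsilon)$ and $a_j\in(2\epsilon,3\epsilon)$. Any hit of $y\in N(\epsilon)$ on the new gate lies between $\beta_iy$ and $\beta_jy$. By (a) and (b), it is $t_h(y)$ for some $h$ with $|a_h|<r'$, and (4) applies.

For (P2), the values $u(y)+a_h$ are dense in $(-\epsilon,\epsilon)$. Those tending to zero show that $x\in\omega(y)$, so $M\subset\omega(y)$.

For (P3), use one fixed $h$ with $a_h\in(0,\epsilon)$ where $u\le0$, and one with $a_h\in(-\epsilon,0)$ where $u\ge0$. $\diamond$

We can already dispose of the attractor.

**Lemma 6.** *The sets $\Lambda$ and $B$ are empty. There is exactly one minimal set, and every point of $X$ has a hit on its gate.*

**Proof:** For each minimal $M\subset R$, let $\Omega_M=\{x:M\subset\omega(x)\}$. These sets lie in $R$ and cover it. By Lemma 2 and (P2), $\Omega_M$ is exactly the set of points with a hit on the gate $A$ of Proposition 5. It is open by (G2).

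By (P3), the compact set
$$Y=\bigcup_{0\le t\le T}\varphi_t(A)$$
is forward-invariant and contained in $\Omega_M$. If $x\in\Omega_M$, then any minimal set in $\omega(x)$ lies in $Y$. It therefore contains $M$, and so equals $M$. Hence the sets $\Omega_M$ are pairwise disjoint.

Together with $B$, they partition the connected space $X$ into open sets. Since $R\neq\emptyset$, we conclude that $X=\Omega_M$ for a single $M$. $\diamond$

From now on $A,u,\epsilon,T$ and $Y$ refer to this minimal set. By (G2) and compactness, each compact subset of $X$ is carried into $Y$ by $\varphi_t$ for all large $t$.

### 4.2 The Topology of the State Space

Let $\tilde X$ be the universal cover of $X$, with deck group $\Pi$. The semiflow lifts to $\tilde X$ and commutes with $\Pi$. The hits of a point of $\tilde X$ are those of its projection.

Each hit of $x\in X$, with local continuation $\theta$, defines a function $x'\mapsto u(\varphi_{\theta(x')}x')$ near $x$. By (P1), the functions given by two distinct hits differ near $x$ by a nonzero constant. These local functions therefore assemble, up to additive constants, into a continuous function $\tilde u:\tilde X\to\mathbb R$. It satisfies
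$$\tilde u(gx)=\tilde u(x)+\rho(g)\qquad(g\in\Pi)$$
for some homomorphism $\rho:\Pi\to\mathbb R$.

The function $\tilde u$ is constant along orbits, because advancing a point does not move the positions of its later hits. By (P1), $u-\tilde u$ is constant on each lift of $A^\circ$. Call this constant the *label* of the lift, and of any hit landing on it. Labels have three properties:

* they are preserved by continuation;
* distinct hits of a point have distinct labels, by (P1);
* the labels of the hits of $x$ are dense in $(-\epsilon-\tilde u(x),\ \epsilon-\tilde u(x))$, by (P2).

In particular, an orbit hits each lift of $A^\circ$ at most once.

**Lemma 7.** *Let $K\subset\tilde X$ be compact and connected, and suppose $\tilde u$ varies by at most $\epsilon/2$ on $K$. For infinitely many lifts of $A^\circ$, there is a continuous $\theta:K\to(0,\infty)$ such that $\varphi_{\theta(x)}(x)$ lies in that lift for all $x\in K$.*

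**Proof:** Let $I$ be the nonempty open interval of numbers $\kappa$ with $|\kappa+\tilde u|<3\epsilon/4$ on $K$. For $x\in K$, choose $\delta_x>0$ such that $\varphi_{\delta_x}(x)$ does not lie over $A$. Then choose a path-connected open neighborhood $U_x$ on which this remains true and on which $|\tilde u-\tilde u(x)|<\epsilon/8$.

Consider a hit of a point of $U_x$ that is later than $\delta_x$ and has label in $I$. Under continuation within $U_x$, its time cannot cross $\delta_x$, and its position satisfies $|u|\le7\epsilon/8$. By Lemma 4 it continues along every path in $U_x$. The set $L_x$ of labels of such hits is thus the same at all points of $U_x$. It is infinite.

If $U_x$ meets $U_y$, then $L_x$ and $L_y$ differ by a finite set. Cover $K$ by finitely many $U_x$. Since $K$ is connected, the corresponding sets $L_x$ have infinite intersection.

For $\kappa$ in this intersection, let $\theta(y)$ be the unique hit of $y\in K$ with label $\kappa$. This function agrees with its own local continuations, so it is continuous. By connectedness, all its positions lie on one lift of $A^\circ$. Different labels give different lifts. $\diamond$

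**Proposition 8.** *The space $\tilde X$ is contractible, $\rho$ is injective, and $\Pi\cong\mathbb Z^2$.*

**Proof:** Let $I$ be an open interval of length at most $\epsilon/2$. By Lemma 7, any map of a sphere of positive dimension into $\tilde u^{-1}(I)$ can be slid along orbits into one lift of $A^\circ$. That lift meets $\tilde u^{-1}(I)$ in an interval. Hence every component of $\tilde u^{-1}(I)$ is weakly contractible.

Cover $\mathbb R$ by such intervals $I_j$, $j\in\mathbb Z$, with only consecutive ones meeting. Let $V_0$ and $V_1$ be the unions of the sets $\tilde u^{-1}(I_j)$ over even and odd $j$ respectively. The spaces $V_0$, $V_1$ and $V_0\cap V_1$ have no homology in positive degrees. The Mayer–Vietoris sequence gives $H_k(\tilde X)=0$ for $k\ge2$, so the simply connected complex $\tilde X$ is contractible.

Next consider a path on which $\tilde u$ varies by at most $\epsilon/2$ and has equal values at the two ends. It can be replaced by a path with the same ends on which $\tilde u$ is constant. Indeed, by Lemma 7 both ends flow to one lift of $A^\circ$, where they can be joined within a fiber of $u$.

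Suppose $\rho(g)=0$. Choose a path from a point $x$ to $gx$, and measure heights along it by $\tilde u-\tilde u(x)$. If the maximum height $m$ exceeds $\epsilon/4$, consider the excursions above height $m-\epsilon/4$. Only finitely many reach height $m-\epsilon/8$, and we replace those by paths of constant height. This lowers the maximum by at least $\epsilon/8$. Treating minima in the same way, we reach in finitely many steps a path with all heights in $[-\epsilon/4,\epsilon/4]$.

By Lemma 7, the points $x$ and $gx$ now hit a common lift $\tilde A$ of $A^\circ$. So $x$ hits both $\tilde A$ and $g^{-1}\tilde A$. These lifts have the same label, because $\rho(g)=0$, so the two hits coincide. Thus $g\tilde A=\tilde A$, which forces $g=1$. This proves that $\rho$ is injective.

The set $Y$ lies in a finite connected subcomplex. Every loop based in $Y$ flows into $Y$, with its base point staying in $Y$. Hence $\Pi$ is finitely generated, and so $\Pi\cong\mathbb Z^n$ for some $n$. Since $X$ is an aspherical 2-complex, $n\le2$. All labels lie in one coset of $\rho(\Pi)$, and they are dense in an interval, so $n\ge2$. $\diamond$

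### 4.3 Straightening the Semiflow

The function $\tilde u$ will be one coordinate on the torus. It remains to build a second coordinate that increases along orbits.

**Proof of Theorem 1:** Choose a homomorphism $\sigma:\Pi\to\mathbb R$ such that $(\rho,\sigma)$ maps $\Pi$ isomorphically onto a lattice $\mathcal L\subset\mathbb R^2$. Choose a continuous $v:\tilde X\to\mathbb R$ with $v(gx)=v(x)+\sigma(g)$, by defining it on vertices and extending linearly. Since $Y$ is compact, $(\tilde u,v)$ is proper on the preimage of $Y$.

Every orbit in $\tilde X$ eventually leaves any compact set $K$. Indeed, each late visit to $K$ is followed within time $T$ by a hit on one of finitely many lifts of $A^\circ$, and each lift is hit at most once. As $\tilde u$ is constant on the orbit, $v$ tends to $+\infty$ or to $-\infty$ along it.

By Lemma 7, nearby points hit infinitely many common lifts of $A^\circ$. The oscillation of $v$ is the same finite number on every lift. So the sign of the limit is locally constant, and hence constant. Replacing $(\sigma,v)$ by $(-\sigma,-v)$ if necessary, we take it to be positive.

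The increment $c(t,x)=v(\varphi_tx)-v(x)$ descends to a continuous function on $[0,\infty)\times X$. By compactness there is $T_1$ such that each $y\in Y$ has $c(t,y)>1$ for some $t\le T_1$. Concatenating such orbit segments shows that $c(t,\cdot)\to\infty$ uniformly on $Y$. Choose $T_2$ with $c(T_2,\cdot)>0$ on $Y$, and put
$$v_1=\frac1{T_2}\int_0^{T_2}v\circ\varphi_s\,ds.$$
The derivative of $v_1$ along orbits is $c(T_2,\cdot)/T_2$. Let $w$ be a positive continuous function on $X$ that agrees with this derivative on $Y$. Define
$$v_2(x)=v_1(\varphi_tx)-\int_0^tw(\varphi_sx)\,ds,$$
where $t$ is any time at which $\varphi_t x$ lies over $Y$. The value does not depend on $t$. A single $t$ serves on a neighborhood of each point, so $v_2$ is continuous. Moreover $v_2(gx)=v_2(x)+\sigma(g)$, and the derivative of $v_2$ along orbits is $w$.

Thus $(\tilde u,v_2)$ descends to a map $F:X\to\mathbb R^2/\mathcal L$ satisfying (1) with $\xi=(0,1)$. It induces an isomorphism of fundamental groups, so by Proposition 8 it is a homotopy equivalence. Because $\rho$ is injective, no nonzero vector of $\mathcal L$ is vertical. So $\xi$ has irrational slope in a basis of $\mathcal L$. Together with Lemma 6, this establishes the third case. $\diamond$

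## 5 Attractors and Patterns

### 5.1 Locating Closed Orbits

Theorem 1 may be applied inside any basin. It therefore gives information even when the semiflow has many closed orbits elsewhere.

**Corollary 9.** *Let $\Lambda$ and $\Lambda'$ be attractors, with basins $B$ and $B'$, for any semiflow on a 2-complex. Let $X_0$ be a component of $B$ that is not contained in $B'$. Then either $(\Lambda\cap X_0)-B'$ contains a closed orbit, or the semiflow on $X_0$ is toral.*

**Proof:** The set $X_0$ is a connected forward-invariant 2-complex, and the semiflow on it is bounded. Apply Theorem 1 to the attractor $\Lambda\cap\Lambda'\cap X_0$, whose basin is $B'\cap X_0$. Every closed orbit in $X_0$ lies in $\Lambda$. $\diamond$

Taking $\Lambda'=\emptyset$ gives the form in which the planar theorem is usually used: a nonempty attractor contains a closed orbit, unless every component of its basin is toral.

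The exception has a homological trace. In a 2-complex, each class in $H_2$ is represented by a unique simplicial cycle. It follows, after subdividing, that $H_2(X_0)\to H_2(X)$ is injective for every open $X_0\subset X$. So toral basins cannot occur when $H_2(X)=0$.

For compact $X$, we use Conley's description of chain recurrence [8], extended to semiflows by Hurley [12]. A point is *chain recurrent* if it lies in $\Lambda\cup(X-B)$ for every attractor $\Lambda$ with basin $B$. Two such points are in the same *chain component* if they lie in the same attractors. Every limit set lies in a chain component.

**Corollary 10.** *Let $Q$ be a chain component of a semiflow on a compact 2-complex. Either every neighborhood of $Q$ contains a closed orbit, or $Q$ lies in an open forward-invariant set on which the semiflow is toral.*

**Proof:** The set $Q$ is the intersection of the compact sets $\Lambda-B'$ that contain it. This family is closed under finite intersections, so any neighborhood of $Q$ contains one of its members. Apply Corollary 9 to a component $X_0$ of the basin of $\Lambda$ that meets $Q$. The attractor $\Lambda\cap X_0$ meets $Q$, and therefore contains it. $\diamond$

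In particular, if $X$ is compact, $H_2(X)=0$, and there are finitely many closed orbits, then every chain component contains one.

### 5.2 Two AGV's on a Graph

We now return to $\mathcal C=\Gamma\times\Gamma-\Delta$. Here the toral exception can be identified exactly.

**Theorem 2.** *Let $\Gamma$ be a finite connected graph with a vertex of valency at least three, and let $\varphi$ be a semiflow on $\mathcal C$.*

1. *If $\varphi$ is bounded, then it has a closed orbit. In that case an attractor attracts all of $\mathcal C$ if and only if it contains every closed orbit.*
2. *Let $\Lambda$ be a nonempty attractor without closed orbits. Each component $X_0$ of its basin deformation retracts onto $C_1\times C_2$, for some disjoint embedded circles $C_1,C_2\subset\Gamma$. There is an irrational number $\alpha$ such that, along the retracted image of every orbit in $X_0$, the signed lap counts $n_1(t),n_2(t)$ satisfy*
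$$|n_1(t)|\to\infty,\qquad \sup_t|n_2(t)-\alpha\,n_1(t)|<\infty.$$

**Proof:** Let $X_0\subset\mathcal C$ be open and forward-invariant, and suppose the semiflow on it is bounded and toral. Each coordinate projection maps $\pi_1(X_0)=\mathbb Z^2$ into the free group $\pi_1(\Gamma)$, so its image is cyclic. Up to homotopy, the inclusion $X_0\to\Gamma\times\Gamma$ therefore factors through a product of two loops.

A generator of $H_2(X_0)=\mathbb Z$ thus maps to a multiple of $c_1\times c_2$, for some 1-cycles $c_1,c_2$ in $\Gamma$. This image is nonzero. By uniqueness of representing cycles, its support $C_1\times C_2$ lies in $X_0$, where $C_i$ is the support of $c_i$. In particular $C_1\cap C_2=\emptyset$.

The group $H_1(C_1)\otimes H_1(C_2)$ injects into $H_2(X_0)$, so each factor has rank one. The support of a cycle has no vertex of valency one, so each $C_i$ is a circle. The generator of $H_2(X_0)$ is then an integer multiple of $[C_1\times C_2]$, and the multiple must be $\pm1$. A map of tori of degree $\pm1$ is a homotopy equivalence. Hence $X_0$ deformation retracts onto the subpolyhedron $C_1\times C_2$.

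The retraction is homotopic to $F$ followed by a linear automorphism of the torus. The lifts of these two maps differ by a continuous function on $X_0$, which is bounded along each orbit. The assertion about lap counts now follows from (1). With Corollary 9, this proves the second statement.

The space $\mathcal C$ is connected, since the vehicles can exchange places at a junction. If the semiflow on all of $\mathcal C$ were bounded and toral, then $\mathcal C$ would contain both $C_1\times C_2$ and $C_2\times C_1$. These tori are independent in $H_2(\mathcal C)$, contradicting $H_2(\mathcal C)=\mathbb Z$. The first statement now follows from Theorem 1. $\diamond$

For a bounded controller, then, a locally stable pattern is globally attracting exactly when there are no other deadlocks or livelocks. On the Y-graph this applies whether or not the pattern uses the fins.

**Corollary 11.** *For two AGV's on the Y-graph, every nonempty attractor contains a closed orbit. If a bounded semiflow has an asymptotically stable periodic orbit $\gamma$ and no other closed orbit, then $\gamma$ attracts every configuration and has winding number $\pm1$.*

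**Proof:** The graph has no circles, so everything but the last assertion follows from Theorem 2. A small neighborhood of the embedded circle $\gamma$ retracts onto it, by a map homotopic in $\mathcal C$ to the inclusion. Every loop flows into that neighborhood. Hence $\gamma$ generates $\pi_1(\mathcal C)$, which is infinite cyclic by [10, Theorem 1]. $\diamond$

For some docking sequences, the cost-minimizing cycles found in [10] have winding number zero, and they are realized there by a hybrid controller. Corollary 11 shows that a single bounded semiflow cannot make such a cycle asymptotically stable without also having a deadlock or a livelock.

### 5.3 Examples: the Limits of the Theorem

Three standard constructions explain the form of these results.

1. **Individual limit sets.** The suspension of the full tent map is a semiflow without rest points on a compact 2-complex homotopy equivalent to a circle. It has minimal sets that are not closed orbits. So the classical conclusion about each individual limit set fails.

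2. **Neighborhoods.** In the suspension of the Feigenbaum quadratic map, the period-doubling solenoid is a chain component containing no closed orbit. Corollary 10 therefore cannot place the closed orbit in $Q$ itself.

3. **Three dimensions.** Kuperberg's plug [14] is a smooth modification of a vector field inside a three-dimensional flow box. It contains no closed orbit and traps at least one orbit, while every orbit that crosses it exits where it did before. Take a globally attracting cycle in $\mathbb R^2\times S^1$ and insert the plug away from it. The cycle remains the only closed orbit, but it no longer attracts everything. So Theorem 1 fails in dimension three. The modification is local, and can equally be made for three AGV's wherever their controller is smooth and nonsingular.

## 6 Future Directions

Corollary 10 leaves the structure of some chain components undetermined. For maps of graphs, recurrence without periodic points is modeled on irrational rotations and adding machines. We expect that a chain component without closed orbits in a compact 2-complex is likewise toral or solenoidal. We have not proved this. Lemmas 3 and 4 both need replacements when periodic orbits accumulate on the component.

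For larger fleets, the third example rules out a theorem covering all controllers. However, the configuration space of any number of vehicles on a graph with one or two junctions deformation retracts onto a complex of dimension at most two [9]. Ghrist and Koditschek suggest designing controllers on such spines, and Theorem 1 applies to every bounded semiflow on a connected spine of this kind.

Finally, our argument gives no bound on the period of the closed orbit it finds. Such a bound, for a suitably restricted class of controllers, would turn Theorem 2 into a finite-horizon test for global convergence.

## Appendix A: The Construction of Gates

The averaged function below is the classical device of Whitney and Bebutov for building local sections. For sections on surfaces, see [11, 6]. To show that a section is an arc, we use Moore's theorem [17]: *the plane does not contain uncountably many pairwise disjoint triods.* Here a triod is a union of three arcs that share one endpoint and are otherwise disjoint. We also use the fact that a path-connected Hausdorff space is arcwise connected.

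**Proof of Lemma 1:** Let $O$ be an open set meeting $M$. Suppose $M\cap O$ lay in the 1-skeleton. An orbit in $M$, being injective, would cover an open subinterval of an edge inside $O$. Its later returns near the middle of that subinterval would lie in the subinterval, contradicting injectivity. So there is a point $z\in M\cap O$ in an open triangle.

Let $f$ be the distance from $z$ in any compatible metric, and put
$$\tau(y)=\int_0^1f(\varphi_sy)\,ds.$$
The derivative of $\tau$ along the semiflow at $y$ is $f(\varphi_1y)-f(y)$. This is positive at $z$. Choose an open disc $D\subset O-\Lambda$ about $z$, inside the triangle, on which it remains positive.

The level sets of $\tau$ in $D$ are disjoint, so by Moore's theorem only countably many contain a triod. We can therefore choose a small $t_0>0$ such that $\varphi_{t_0}(z)$ lies on a level set $S\subset D$ containing no triod.

The function $\tau$ increases strictly along orbit segments in $D$. The intermediate value theorem therefore gives the following property.

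> $(*)$ If $t>0$ and $\varphi_t(x)\in S$, then there is a continuous positive function $\theta$ near $x$, with $\theta(x)=t$, such that $\pi(x'):=\varphi_{\theta(x')}(x')$ lies in $S$.

Apply $(*)$ to $z$ and $t_0$, on a path-connected neighborhood $U$ of $z$. The orbit of $z$ is injective and returns to $U$ at arbitrarily late times. So the path-connected set $\pi(U)\subset S$ contains infinitely many points of $M$.

Take three of these points and join two of them by an arc in $S$. If the third is not on this arc, join it to the arc by a second arc in $S$ that meets the first only at its last point. That point is an endpoint of the first arc, since $S$ contains no triod. In either case all three points lie on an arc $A\subset S$, and so $M\cap A^\circ\neq\emptyset$.

By compactness, orbits starting on $A$ remain in $D$ for some uniform time $\eta>0$. Since $\tau$ increases strictly during that time, (G1) holds.

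For (G2), suppose $\varphi_t(x)\in A^\circ$ with $t>0$. Apply $(*)$ on a path-connected neighborhood $U$ of $x$, chosen so small that $\pi(U)$ misses the endpoints of $A$. Suppose $\pi(U)$ contained a point outside $A$. An arc in $\pi(U)$ from that point to $\varphi_t(x)$ would first meet $A$ at an interior point, producing a triod in $S$. Hence $\pi(U)\subset A^\circ$. $\diamond$
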